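# Bounding the Randomness of the Locally Private Count-Mean Sketch for Large Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many random bits the locally differentially private Count-Mean Sketch (CMS) needs to assign hash functions to $n$ clients with values in a dictionary of size $d$. Pan showed that about $\max\{2\log_2 n, 4\log_2 d\}$ bits suffice and that zero bits do not. We consider CMS with randomized response, its standard estimator, and a hash range $m\le 2e^\epsilon$.

For a fixed privacy factor $\epsilon$, we prove that keeping the mean squared error (MSE) within a factor $1+\tau$ of its ideal value on every dataset takes $\log_2 n+\log_2\ln d+2\log_2(1/\tau)+O(1)$ bits. This holds for $\tau\le1$ as $n,d\to\infty$, provided $\ln(nd)$ and $1/\tau$ are subpolynomial in $\min\{n,d\}$. When the tolerance is measured additively, our upper and lower bounds are less than 1.7 bits apart. The upper bound is non-explicit, and the lower bound applies to every assignment generator.

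Additionally, reproducing the ideal expectation and variance exactly requires $1+n(d-1)/(m-1)$ possible seeds, and an explicit generator attains this number for infinitely many parameters. Finally, the terms $\log_2 n+\log_2\ln d$ are necessary for every one-round protocol with constant-size replies and worst-case MSE $O(1/n)$.

## 1. Introduction

Frequency estimation asks what fraction of a dataset equals a given value. Under local differential privacy (LDP) [2], every client perturbs its own value, and the server estimates the frequencies from the perturbed replies.

When the dictionary of possible values is large, a standard solution is the Count-Mean Sketch (CMS) [3], [4]. Each client is assigned a hash function, hashes its value into a small range $[m]$, and perturbs the result. Pan [1] derived the exact variance of CMS with randomized response (CMS+RR) and optimized $m$.

Section 5.2 of [1] also asks how much randomness the assignment of hash functions requires. A fixed assignment fails, because every client may hold a value that collides with the queried one. A pairwise-independent assignment preserves the variance, and [1] generates one from about $\max\{2\log_2n,4\log_2d\}$ bits, where $n$ and $d$ are the dataset size and the dictionary size. The range between these two statements was left open.

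Our work determines the answer to within a constant number of bits over a wide range of parameters. Suppose a seed with $S$ possible values determines all the hash functions, and let $\kappa=n\ln d/S$. Let $\Gamma$ be the largest increase in MSE that any dataset suffers relative to independent assignment, in units of $1/((m-1)n)$. Section 3.3 shows that the best generator satisfies

$$
(1-o(1))\max\Big\{\sqrt{\tfrac83\kappa},\ A_m\kappa\Big\}\ \le\ \Gamma\ \le\ (1+o(1))\big(2\sqrt\kappa+A_m\kappa\big),
$$

where

$$
A_2=2,\qquad A_m=\frac{m(m-2)}{(m-1)\ln(m-1)}\quad(m\ge3).
$$

These bounds assume that $m\le2e^\epsilon$, that $\min\{n,d,S\}\to\infty$, and that $m\ln(nd)$ and $S/n$ are subpolynomial in this minimum.

The main contribution is the lower bound of order $\sqrt\kappa$. A dataset that makes CMS fail on a few seeds costs only about $A_m\kappa$. To obtain $\sqrt\kappa$, we construct a dataset on which weak correlations among many clients add up. The construction works for every generator, so no algebraic design improves on a random table by more than a constant factor in this range.

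Section 3.4 converts these bounds into seed lengths. Section 3.2 shows that the exact variance of [1] is more expensive: for fixed $m$, it needs $\log_2d$ bits in place of $\log_2\ln d$. Section 4.2 extends part of the lower bound to protocols other than CMS.

### 1.1. Previous Work

Bassily and Smith [5] used public randomness to obtain one-bit replies. Acharya and Sun [6] showed that public randomness is unnecessary for i.i.d. data. For worst-case data they proved that, without it, $M$ possible replies lead to an error of $\Omega(1/M)$ when $n$ and $d$ are large enough. Chen, Kairouz and Özgür [7] and Nam, Park and Lee [8] shortened replies using randomness shared with each client. Pan [9] later studied the exactly optimal $l_2$ loss and the reply length sufficient to attain it. We know of no earlier lower bound that relates the total seed of all clients to the excess MSE of CMS.

Our upper bound is Newman's sampling argument [10] with a sharp moment calculation, so its order of magnitude should be regarded as standard. A cost of $2\log_2(1/\tau)$ bits is known to be necessary for extractors [11], but there the adversary may choose arbitrary tests. Here it has only $d-1$ tests per client for each query, and the designer of the generator chooses them. The usual tool in such situations is Alon's rank bound [12], which loses a logarithmic factor in the accuracy. Our main lower bound has no such loss.

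Several other ideas are borrowed. Section 3.2 follows the classical dimension bound and finite-field construction for orthogonal arrays [13]. The elimination procedure of Appendix E resembles the greedy search for large submatrices of a Gaussian matrix [14], although our vectors are not random. Lemma E.1 uses the exhaustion argument behind Nikishin's factorization theorem [15]. Section 4.2 combines the kernel argument of [6] with [12], in the spirit of lower bounds for deterministic sketches [16].

## 2. Background

### 2.1. Local Differential Privacy and Frequency Estimation

A mechanism is $\epsilon$-LDP if changing its input changes the probability of each output by a factor of at most $e^\epsilon$. Randomized response on $[m]$ outputs its input with probability $e^\epsilon/(e^\epsilon+m-1)$ and each other symbol with probability $1/(e^\epsilon+m-1)$. An output $z$ is decoded as

$$
\hat y[a]=\frac{(e^\epsilon+m-1)\mathbf 1\{z=a\}-1}{e^\epsilon-1}.
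$$

The expectation of $\hat y[a]$ is one if the input is $a$, and zero otherwise. The respective variances are

$$
V_==\frac{e^\epsilon(m-1)}{(e^\epsilon-1)^2},\qquad V_{\ne}=\frac{e^\epsilon+m-2}{(e^\epsilon-1)^2}.
$$

A dataset is a vector $\mathbf X=(X_1,\dots,X_n)\in[d]^n$, and $f(x)$ is the fraction of its entries equal to $x$. We write $MSE(\hat f(x))=E[(\hat f(x)-f(x))^2]$. Its maximum over all datasets and all $x$ is denoted by $\widehat{MSE}$.

### 2.2. Count-Mean Sketch with a Seed

Throughout, $d,m\ge2$.

**Definition 2.1.** A *generator* with $S$ seeds consists of a distribution $\nu$ on $[S]$ with positive weights and a table of functions $h_{i,s}:[d]\to[m]$, for $i\in[n]$ and $s\in[S]$. Its *seed length* is $\log_2S$.

A procedure that uses $b$ random bits is a generator with at most $2^b$ seeds. Splitting a seed into identical copies increases $S$ without changing the behavior. The dataset may depend on the table, but it is fixed before the seed is drawn. CMS+RR then runs as follows:

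1. The server draws $s\sim\nu$ and publishes it.
2. Client $i$ sends the randomized response of $h_{i,s}(X_i)$, which is decoded as $\hat y_i$.
3. The frequency of $x$ is estimated as

$$
\hat f(x)=\frac{m}{n(m-1)}\sum_{i}\hat y_i[h_{i,s}(x)]-\frac1{m-1}.
$$

As in [1], the coins of randomized response belong to the clients and are not counted. The protocol is $\epsilon$-LDP for every generator.

The *ideal* assignment draws the hash functions independently from a family in which any two distinct values collide with probability $1/m$. In this case $\hat f(x)$ is unbiased with variance $V(f(x))$ [1], where

$$
V(f)=\frac{(1-f)(e^\epsilon+m-1)^2+f\,m^2e^\epsilon}{n(m-1)(e^\epsilon-1)^2}.
$$

The part of this variance caused by hashing is $(1-f)/((m-1)n)$, which explains the normalization below.

**Definition 2.2.** The *excess* of a generator is

$$
\Gamma=(m-1)n\,\max_{\mathbf X,x}\big[MSE(\hat f(x))-V(f(x))\big].
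$$

A generator is *exact* if $\hat f(x)$ is unbiased with variance $V(f(x))$ for all $\mathbf X$ and $x$.

## 3. Randomness of Count-Mean Sketch

### 3.1. Expectation and MSE

We regard functions of the seed as vectors in an $S$-dimensional space with inner product $\langle u,u'\rangle=\sum_s\nu(s)u(s)u'(s)$. Fix the queried value $x$. For $y\ne x$, define the *collision vector*

$$
v_{i,y}(s)=\frac{m\,\mathbf 1\{h_{i,s}(y)=h_{i,s}(x)\}-1}{\sqrt{m-1}}.
$$

The bias of a pair of values is

$$
b_i(y,y')=\frac{m\Pr[h_{i,s}(y)=h_{i,s}(y')]-1}{m-1}.
$$

Direct calculation gives

$$
\langle v_{i,y},1\rangle=\sqrt{m-1}\;b_i(x,y),\qquad \|v_{i,y}\|^2=1+(m-2)\,b_i(x,y).\tag{1}
$$

A *selection* is a set $B\subseteq[n]$ together with a value $y_i\ne x$ for each $i\in B$. Its *sum* is $w=\sum_{i\in B}v_{i,y_i}$. Selections correspond one-to-one to datasets: client $i\in B$ holds $y_i$, and the other clients hold $x$.

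**Lemma 3.1.** *For the dataset given by a selection, $E[\hat f(x)\mid s]=f(x)+w(s)/(n\sqrt{m-1})$, and*

$$
(m-1)n^2\big[MSE(\hat f(x))-V(f(x))\big]=\|w\|^2-|B|+\rho\langle w,1\rangle,\tag{2}
$$

*where $\rho=\frac{m(m-2)}{\sqrt{m-1}\,(e^\epsilon-1)}$. If $m\le2e^\epsilon$, then $\rho\le3\sqrt m$.*

Proof: Let $c_i$ indicate that $h_{i,s}(X_i)=h_{i,s}(x)$. It equals one outside $B$, and $(1+\sqrt{m-1}\,v_{i,y_i}(s))/m$ on $B$. Given $s$, the terms $\hat y_i[h_{i,s}(x)]$ are independent, with means $c_i$ and variances $V_{\ne}+c_i(m-2)/(e^\epsilon-1)$. This gives the conditional expectation.

Add the squared conditional bias to the conditional variance and average over $s$. The MSE equals $(\|w\|^2+\rho\langle w,1\rangle)/((m-1)n^2)$ plus a term that does not depend on the generator. The ideal assignment has $\|w\|^2=|B|$ and $\langle w,1\rangle=0$, which proves Eq. (2). The bound on $\rho$ follows from $m-2\le2(e^\epsilon-1)$. ∎

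The next lemma shows that a client with small biases has collision vectors pointing in many directions.

**Lemma 3.2.** *Let $C\subseteq[d]\setminus\{x\}$ satisfy $|b_i(y,y')|\le\mu$ for all distinct $y,y'\in C$. Then, for every $u$,*

$$
\sum_{y\in C}\langle u,v_{i,y}\rangle^2\le(m-1)(1+\mu|C|)\,\|u\|^2 .
$$

Proof: Define the unit vectors $\phi_y(s)=\sqrt{\tfrac m{m-1}}\big(\mathbf e_{h_{i,s}(y)}-\tfrac1m\mathbf 1\big)\in\mathbb R^m$. In $L^2(\nu;\mathbb R^m)$, the Gram matrix of $(\phi_y)_{y\in C}$ has entries $b_i(y,y')$, so its norm is at most $1+\mu|C|$. Moreover, $\langle u,v_{i,y}\rangle=\sqrt{m-1}\,\langle u\phi_x,\phi_y\rangle$ and $\|u\phi_x\|=\|u\|$. ∎

### 3.2. Exact Variance

**Theorem 3.1.** *Every exact generator satisfies*

$$
S\ge1+\frac{n(d-1)}{m-1}.
$$

*Suppose $m$ is a prime power. An explicit exact generator attains equality whenever $d=m^a$ and $n=(d^b-1)/(d-1)$ for positive integers $a,b$. For all $n\ge d$, an explicit exact generator attains the bound within a factor $m^2$.*

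The theorem is proven in Appendix A. For a fixed prime power $m$ and $n\ge d$, the optimal exact seed length is therefore $\log_2n+\log_2d+O(1)$.

### 3.3. Excess of a Short Seed

We now allow a positive excess. All limits are taken along a sequence of parameters satisfying the following.

**Assumption 1.** $N=\min\{n,d,S\}\to\infty$, $\ m\le2e^\epsilon$, $\ m\ln(nd)\le N^{o(1)}$, and $S\le nN^{o(1)}$.

Every hash range proposed in [1] satisfies $m\le2e^\epsilon$. The assumption allows any polynomial relation between $n$ and $d$, as well as dictionaries of size $\exp(n^{o(1)})$. Some upper limit on $S$ is needed, since Theorem 3.1 reaches zero excess with finitely many seeds. Recall that $\kappa=n\ln d/S$.

**Theorem 3.2.** *Under Assumption 1, let $\nu$ be uniform. Draw the entries $h_{i,s}$ independently from a family with collision probability $1/m$. With probability at least $1-1/d$, the resulting generator satisfies*

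$$
\Gamma\le(1+o(1))\big(2\sqrt\kappa+A_m\kappa\big).
$$

The proof is presented in Appendix B. The table is drawn once and may be published, because the guarantee covers all datasets simultaneously.

**Theorem 3.3.** *Under Assumption 1, every generator satisfies*

$$
\Gamma\ge(1-o(1))\max\Big\{\sqrt{\tfrac83\kappa},\ A_m\kappa\Big\}.
$$

The theorem is proven in Appendices C–E, using a different dataset for each term. For the term $A_m\kappa$, we sample a few seeds and give almost every client a value that collides with $x$ unusually often on them.

For the term $\sqrt{8\kappa/3}$, each client starts with many candidate values, and we run $\Theta(\ln d)$ rounds of elimination. In each round, a few clients commit to a random candidate. The others retain the candidates that correlate best with the newly committed ones. Since all collision vectors lie in $S$ dimensions, a typical round gains a correlation of order $\sqrt{n/(S\ln d)}$ per client. Every candidate survives a round with exactly the same probability, so later rounds preserve earlier gains in expectation. The gains therefore add up to order $\sqrt\kappa$.

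### 3.4. Optimal Seed Length

Let $S^*(\gamma)$ be the smallest number of seeds of a generator with $\Gamma\le\gamma$.

**Corollary 3.1.** *Suppose $\min\{n,d\}\to\infty$, $m\le2e^\epsilon$, and each of $m\ln(nd)$, $\gamma$ and $1/\gamma$ is at most $\min\{n,d\}^{o(1)}$. Then*

$$
(1-o(1))\max\Big\{\frac83,\ A_m\gamma\Big\}\le\frac{\gamma^2S^*(\gamma)}{n\ln d}\le(1+o(1))\Big(1+\sqrt{1+A_m\gamma}\Big)^2 .
$$

*The two bounds on $\log_2S^*(\gamma)$ eventually differ by less than $1.7$. Their difference tends to $\log_2(3/2)$ if $A_m\gamma\to0$, and to zero if $A_m\gamma\to\infty$.*

Proof: The two expressions are obtained by equating the bounds of Theorems 3.3 and 3.2 with $\gamma$. Fix $\delta\in(0,1)$ and apply those theorems at $1-\delta$ times the lower value of $S$ and $1+\delta$ times the upper value. Assumption 1 holds at both points, and smaller generators are covered by splitting seeds. Then let $\delta\to0$. The ratio of the two expressions is largest at $A_m\gamma=8/3$, where it equals $\frac38(1+\sqrt{11/3})^2<3.19<2^{1.7}$. ∎

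**Corollary 3.2.** *Let $0<\tau\le1$, and assume the conditions of Corollary 3.1 with $\gamma=\tau$.*

*(a) For fixed $\epsilon$, the shortest seed that guarantees $MSE(\hat f(x))\le(1+\tau)V(f(x))$ for all datasets and all $x$ has length*

$$
\log_2n+\log_2\ln d+2\log_2(1/\tau)+O_\epsilon(1).
$$

*(b) Let $m=1+e^{\epsilon/2}$ be an integer, let $\tau$ be fixed, and let $\epsilon\to\infty$. The smallest number of seeds that guarantees $\widehat{MSE}\le(1+\tau)\frac{e^{\epsilon/2}}{n(e^{\epsilon/2}-1)^2}$ is*

$$
(1+o(1))\,\frac{2e^{\epsilon/2}\,n\ln d}{\epsilon\,\tau}.
$$

Proof: In (a), $m$ is bounded, and $(m-1)nV(f)$ lies between positive constants $c_1$ and $c_2$ that depend only on $\epsilon$. The guarantee follows from $\Gamma\le c_1\tau$ and implies $\Gamma\le c_2\tau$.

In (b), $V(f)=(m-1)/(n(m-2)^2)$ for all $f$, which is the optimized worst-case MSE of [1]. The guarantee is thus equivalent to $\Gamma\le\tau(m-1)^2/(m-2)^2$. Finally, $A_m\sim m/\ln m\sim 2e^{\epsilon/2}/\epsilon\to\infty$. ∎

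## 4. Discussion

### 4.1. Precision and Seed Length

Table 1 compares the seed lengths. Tolerating a small relative error replaces the term $\log_2d$ by $\log_2\ln d+2\log_2(1/\tau)$.

| Guarantee | Necessary | Sufficient |
|---|---|---|
| Exact, from [1] | more than zero | $\max\{2\log_2n,\,4\log_2d\}$ |
| Exact, Theorem 3.1 | $\log_2(nd)$ | $\log_2(nd)$, for $n\ge d$ and prime-power $m$ |
| Factor $1+\tau$, Corollary 3.2 | $\log_2(n\ln d/\tau^2)$ | $\log_2(n\ln d/\tau^2)$, non-explicit |

*Table 1. Seed lengths for fixed $\epsilon$ and $m$, up to additive constants. The last row requires the conditions of Corollary 3.2.*

### 4.2. Other Frequency Estimators

Theorem 3.3 concerns the standard CMS estimator, so one may ask whether a different algorithm needs a much shorter seed. In a *one-round protocol*, a public seed is drawn from $[S]$. Given the seed, each client independently sends one of $M$ replies, using any private randomness. The server applies an arbitrary estimator to the seed and the replies.

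**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and $2\le M\le\sqrt d$, every one-round protocol satisfies*

$$
\widehat{MSE}\ge c\,\min\Big\{1,\ \frac{\ln d}{SM\ln(2+M/\ln d)}\Big\}.
$$

The proof is presented in Appendix F and does not use privacy. For $M\le\ln d$, a worst-case MSE of $O(1/n)$ thus requires

$$
\log_2S+\log_2M\ge\log_2n+\log_2\ln d-O(1).
$$

For fixed $\epsilon$ and $\tau$, the CMS of Corollary 3.2(a) matches this bound up to an additive constant.

## 5. Conclusion

This paper bounds the randomness that CMS+RR needs for its hash-function assignment. Under the conditions of Corollary 3.1, the optimal seed length is determined to within 1.7 bits. For the exact variance, the optimal number of seeds is determined for an infinite family of parameters.

Three questions remain open. When $A_m\gamma\to0$, we only locate the constant of Corollary 3.1 between $8/3$ and $4$. We have no explicit table matching Theorem 3.2. Finally, we do not know how tight Theorem 3.1 is when $n$ is much smaller than $d$ or when $m$ is not a prime power.

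## Appendix A. Proof of Theorem 3.1

Apply Lemma 3.1 and Eq. (1) to selections of size one and two. They show that an exact generator satisfies, for every $x$,

$$
\langle v_{i,y},1\rangle=0,\qquad\langle v_{i,y},v_{j,y'}\rangle=0\quad(i\ne j).\tag{3}
$$

Conversely, Eq. (3) gives $\langle w,1\rangle=0$ and $\|w\|^2=|B|$, so it implies exactness.

For an exact generator, all biases of distinct values vanish and all collision vectors have norm one. Fix $x$ and let $U_i=\mathrm{span}\{v_{i,y}:y\ne x\}$. Sum Lemma 3.2, with $\mu=0$, over an orthonormal basis of $U_i$. This gives $d-1\le(m-1)\dim U_i$. The spaces $U_i$ are orthogonal to each other and to the constants, which proves the lower bound.

For the constructions, embed $[d]$ in $\mathbb F_m^a$. Let $T_1,\dots,T_n:\mathbb F_m^a\to\mathbb F_m^r$ be injective linear maps whose images pairwise intersect only in zero. Draw $s$ uniformly from $\mathbb F_m^r$ and set $h_{i,s}(y)=s\cdot T_iy$.

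Client $i$ has a collision between $y$ and $x$ exactly when $s\cdot T_i(y-x)=0$, which has probability $1/m$. For $i\ne j$, the vectors $T_i(y-x)$ and $T_j(y'-x)$ are linearly independent, so the two collisions are independent. Hence Eq. (3) holds. Nonzero multiples of a seed produce the same collisions, so they can be merged. This leaves $S=1+(m^r-1)/(m-1)$ seeds.

If $d=m^a$ and $n=(d^b-1)/(d-1)$, take as images the $n$ one-dimensional $\mathbb F_d$-subspaces of $\mathbb F_d^b$. Then $m^r-1=n(d-1)$, and equality holds.

If $n\ge d$, let $a=\lceil\log_md\rceil$ and $a'=\lceil\log_mn\rceil$. Identify $\mathbb F_m^a$ with a subspace of the field $\mathbb F_{m^{a'}}$, and set $T_iy=(y,\alpha_iy)$ for distinct field elements $\alpha_i$. Then $m^r=m^{a+a'}\le m^2n(d-1)$. ∎

## Appendix B. Proof of Theorem 3.2

In Appendices B–E, we write $p=1/m$ and $A=A_m$, and take $N$ sufficiently large. A nonnegative quantity is *moderate* if it is at most $N^{o(1)}$. It is *negligible* if it is at most $N^{-c}$ for a constant $c>0$. The product of a moderate and a negligible quantity is negligible. By Assumption 1, the quantities $m$, $\ln(nd)$, $S/n$ and $1/\kappa$ are moderate.

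Let $\chi=(c-p)/\sqrt{p(1-p)}$ for a Bernoulli variable $c$ of mean $p$, and let $\psi(t)=Ee^{t\chi}$. The Kearns–Saul inequality [17], [18] states that

$$
Ee^{t(c-p)}\le\exp\Big(\frac{(1-2p)\,t^2}{4\ln((1-p)/p)}\Big)\quad\text{for all real }t,
$$

with exponent $t^2/8$ at $p=1/2$. Equivalently, $\psi(t)\le e^{At^2/4}$. Expanding at $t=0$ shows $A\ge2$, and $\ln(m-1)\ge(m-2)/(m-1)$ shows $A\le m$. Since $|\chi|\le\sqrt m$, Taylor's theorem also gives $\ln\psi(t)\le\frac{t^2}2e^{\sqrt m|t|}$.

Fix $x$ and a selection, and let $\varphi=|B|/n$. Over the random table, the variables $Z_s=w(s)/\sqrt n$ are i.i.d. Each $w(s)$ is a sum of $|B|$ independent copies of $\chi$. Let $0<\lambda\le(1-1/\ln n)/A$, and let $\xi$ be a standard Gaussian. Then

$$
Ee^{\lambda Z_s^2}=E\big[\psi(\xi\sqrt{2\lambda/n})^{|B|}\big].
$$

For $|\xi|\le n^{1/10}$, the Taylor bound shows that the integrand is at most $\exp(\lambda\varphi\xi^2+\sqrt m\,n^{-1/5})$. For $|\xi|>n^{1/10}$, the Kearns–Saul bound shows that it is at most $\exp((1-1/\ln n)\xi^2/2)$. The second range contributes at most $2\sqrt{\ln n}\exp(-n^{1/5}/(2\ln n))$. Thus, for a negligible $\eta$,

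$$
\ln Ee^{\lambda(Z_s^2-\varphi)}\le-\tfrac12\ln(1-2\lambda\varphi)-\lambda\varphi+\eta\le\frac{\lambda^2}{1-A\lambda}+\eta .
$$

Note that $(\|w\|^2-|B|)/n=\frac1S\sum_s(Z_s^2-\varphi)$. By the Chernoff bound, this exceeds

$$
\gamma_1=\frac{(1+2/n)\kappa+\eta}{\lambda}+\frac{\lambda}{1-A\lambda}
$$

with probability at most $d^{-n-2}$. There are $d^{n+1}$ choices of a dataset and a query. With probability at least $1-1/d$, none of them exceeds $\gamma_1$.

Choose $1/\lambda=A+\max\{\kappa^{-1/2},A/(\ln n-1)\}$, which is admissible. Since $\eta=o(\kappa)$, we get $\gamma_1\le(1+o(1))(2\sqrt\kappa+A\kappa)$. The remaining term of Eq. (2) satisfies

$$
\rho\,|\langle w,1\rangle|/n\le3\sqrt{m(1+\gamma_1)/n}=o(\sqrt\kappa+\gamma_1).\qquad∎
$$

## Appendix C. Proof of Theorem 3.3: Reduction

Let $\Gamma_0=\max\{\sqrt{8\kappa/3},A\kappa\}$. We may assume $\Gamma\le\Gamma_0$, since otherwise there is nothing to prove. Note that $1/\Gamma_0$ is moderate and $(1+\Gamma_0)/n\le N^{-1+o(1)}$.

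By Eq. (2), every selection for every query satisfies $\|w\|^2\le n(1+\Gamma_0)+\rho\|w\|$. Hence

$$
\|w\|\le2\sqrt{n(1+\Gamma_0)}.\tag{4}
$$

We first show that most biases are small. Let $\bar b_i(x)=\max_{y\ne x}|b_i(x,y)|$. For a given $x$, give each client a maximizing value, and split the clients into two selections by the sign of the bias. Eqs. (1) and (4) give

$$
\frac1n\sum_i\bar b_i(x)\le4\sqrt{(1+\Gamma_0)/n}\le N^{-1/2+o(1)} .
$$

Set $\mu=N^{-1/4}$. By Markov's inequality, only an $o(1)$ fraction of the pairs $(i,y)$ have $\bar b_i(y)>\mu$. We can therefore fix a query $x$ and a set $I$ of $(1-o(1))n$ clients such that each $i\in I$ has $\bar b_i(x)\le\mu$, and

$$
C_i=\{y\ne x:\bar b_i(y)\le\mu\}
$$

has at least $d/2$ elements.

For $i\in I$ and $y\in C_i$, Eq. (1) gives

$$
|\langle v_{i,y},1\rangle|\le\sqrt m\,\mu,\qquad\big|\|v_{i,y}\|^2-1\big|\le m\mu\le1.\tag{5}
$$

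For a nonempty $C\subseteq C_i$, let $\bar v$ be the mean of $v_{i,y}$ over $C$. Lemma 3.2 gives

$$
\frac1{|C|}\sum_{y\in C}\langle u,v_{i,y}\rangle^2\le m\Big(\frac1{|C|}+\mu\Big)\|u\|^2,\qquad\|\bar v\|^2\le m\Big(\frac1{|C|}+\mu\Big).\tag{6}
$$

The second inequality follows from the first with $u=\bar v$ and Jensen's inequality.

From now on, selections use only clients $i\in I$ and values $y_i\in C_i$. Define their *total correlation*

$$
\Phi=\sum_{i,j\in B,\ i\ne j}\langle v_{i,y_i},v_{j,y_j}\rangle .
$$

By Eqs. (2), (4) and (5),

$$
\Gamma\ge\Phi/n-m\mu-6\sqrt{m(1+\Gamma_0)/n}=\Phi/n-o(\Gamma_0).
$$

It remains to find a selection with $\Phi\ge(1-o(1))\Gamma_0n$. Appendix D does so when $\Gamma_0=A\kappa$, and Appendix E does so when $\Gamma_0=\sqrt{8\kappa/3}$.

## Appendix D. Proof of Theorem 3.3: The Linear Term

Fix $\delta\in(0,1/2)$. Let $q=1-p$ if $m\ge3$, and $q=1/2+\delta$ if $m=2$. Let $\Delta$ be the binary relative entropy $KL(q\|p)$, and set

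$$
A'=\frac{(q-p)^2}{p(1-p)\Delta},\qquad t=\Big\lfloor\frac{(1-\delta)\ln d}{\Delta}\Big\rfloor .
$$

For $m\ge3$ we have $A'=A$. For $m=2$ we have $A'\to A$ as $\delta\to0$. The value $\Delta$ is bounded away from zero and is at most $\ln m=o(\ln d)$. Hence $t$ is moderate and $t\to\infty$.

Draw $s_1,\dots,s_t$ independently from $\nu$. Let $C_i'$ contain those $y\in C_i$ that collide with $x$ under at least $\lfloor qt\rfloor$ of the functions $h_{i,s_1},\dots,h_{i,s_t}$. The standard bound $\Pr[\mathrm{Bin}(t,p)=j]\ge e^{-t\,KL(j/t\|p)}/(t+1)$ gives

$$
\pi:=\Pr[\mathrm{Bin}(t,p)\ge\lfloor qt\rfloor]\ge\frac{d^{-(1-\delta)}}{t+1}.
$$

We estimate $|C_i'|$ by the second moment method. Consider the collision indicators of $y,y'\in C_i$ under one seed. Relative to two independent Bernoulli variables of mean $p$, with standardizations $\chi$ and $\chi'$, their joint law has density

$$
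1+\langle v_{i,y},1\rangle\chi+\langle v_{i,y'},1\rangle\chi'+\langle v_{i,y},v_{i,y'}\rangle\chi\chi' .
$$

Each marginal density is within $m\mu=o(1/t)$ of one, so $\Pr[y\in C_i']=(1+o(1))\pi$.

Let $\theta=1/(mt^2)$. If $|\langle v_{i,y},v_{i,y'}\rangle|\le\theta$, the joint density is also $1+o(1/t)$, so $\Pr[y,y'\in C_i']=(1+o(1))\pi^2$. For a given $y$, apply Eq. (6) with $u=v_{i,y}$ to the set of $y'$ violating this condition. That set has at most $4m/\theta^2$ elements, which is a moderate number. Consequently,

$$
Var|C_i'|\le o(1)(E|C_i'|)^2+\frac{4m}{\theta^2}E|C_i'|,\qquad E|C_i'|\ge\frac{d^\delta}{3(t+1)}.
$$

By Chebyshev's inequality, $|C_i'|\ge d^{\delta/2}$ with probability $1-o(1)$, uniformly in $i$. So, with probability $1-o(1)$, the set $B$ of clients with this property has size $(1-o(1))n$.

Let $u=\sum_{r\le t}\mathbf 1_{\{s_r\}}/\nu(s_r)$. Then $\langle u,v\rangle=\sum_rv(s_r)$ for every $v$, and $E\|u\|^2=tS+t(t-1)$. By Markov's inequality, $\|u\|^2\le(1+\delta)tS$ with probability bounded away from zero. Fix an outcome where this holds and $|B|=(1-o(1))n$.

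For $i\in B$, choose $y_i$ uniformly and independently from $C_i'$, and let $\bar v_i=Ev_{i,y_i}$. By the definition of $C_i'$,

$$
\langle u,\bar v_i\rangle\ge\frac{\lfloor qt\rfloor-pt}{\sqrt{p(1-p)}} .
$$

By Eq. (6), $\|\bar v_i\|^2$ is negligible. The Cauchy–Schwarz inequality now gives

$$
E\Phi=\Big\|\sum_{i\in B}\bar v_i\Big\|^2-\sum_{i\in B}\|\bar v_i\|^2\ge(1-o(1))\frac{n^2t^2(q-p)^2}{p(1-p)(1+\delta)tS}-o(\kappa n).
$$

The right side is $(1-o(1))\frac{1-\delta}{1+\delta}A'\kappa n$. Letting $\delta\to0$ completes this case. ∎

## Appendix E. Proof of Theorem 3.3: The Square-Root Term

Here $\sqrt{8\kappa/3}\ge A\kappa\ge2\kappa$. Thus $\kappa\le2/3$ and $\Gamma_0\le4/3$, and Eq. (4) gives $\|w\|^2\le10n$ for every selection.

### E.1. Removing Strongly Correlated Clients

**Lemma E.1.** *Let $\Lambda=2\ln n\,(1+\ln n)$. There is a set $I'\subseteq I$ of $(1-o(1))n$ clients such that, for every $u$,*

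$$
\sum_{i\in I'}\max_{y\in C_i}\langle u,v_{i,y}\rangle^2\le\Lambda\|u\|^2 .
$$

Proof: Call a selection *heavy* if $\|w\|^2>|B|\ln n$. Take a maximal family of heavy selections with disjoint client sets $B_1,B_2,\dots$ and sums $w_1,w_2,\dots$. Averaging over signs shows that some signed sum satisfies $\|\sum\pm w_r\|^2\ge\sum\|w_r\|^2$. A signed sum is the difference of the sums of two selections, so its squared norm is at most $40n$. Hence $\sum|B_r|\le40n/\ln n$. Remove these clients to obtain $I'$, which supports no heavy selection.

Let $\|u\|=1$, and sort the numbers $\max_y|\langle u,v_{i,y}\rangle|$, $i\in I'$, as $a_1\ge a_2\ge\cdots$. Give the first $r$ clients their maximizing values and split them by sign into $B_+$ and $B_-$. Then

$$
ra_r\le\sqrt{|B_+|\ln n}+\sqrt{|B_-|\ln n}\le\sqrt{2r\ln n}.
$$

So $a_r^2\le2\ln n/r$, and summing over $r$ proves the lemma. ∎

### E.2. One Round of Elimination

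Fix $\delta\in(0,1)$ and an integer $k\ge2$. Let $g_k$ be the expected maximum of $k$ independent standard Gaussians. Set

$$
L=\lfloor(1-\delta)\log_kd\rfloor,\qquad\eta=m(2d^{-\delta}+\mu),\qquad\omega=\frac n{L^2S}.
$$

Then $L\to\infty$, $\omega\le1$, the quantities $\Lambda$ and $1/\omega$ are moderate, and $\eta$ is negligible.

A round starts with a set $J\subseteq I'$ of *active* clients. Each has a candidate set $D_i\subseteq C_i$ of a common size $K\ge d^\delta/2$, where $k$ divides $K$. Let $\bar v_i$ be the mean of $v_{i,y}$ over $D_i$.

Independently, each active client *commits* with probability $\beta$ to a uniform value $y_i\in D_i$. Let $\zeta_i=v_{i,y_i}$ if it commits, and $\zeta_i=0$ otherwise. The centered contribution of the clients other than $j$ is

$$
F_j=\sum_{i\in J\setminus\{j\}}(\zeta_i-\beta\bar v_i).
$$

**Lemma E.2.** *For each $j\in J$, one can choose $D_j'\subseteq D_j$ of size $K/k$, using only $F_j$ and independent randomness, with the following properties.*

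*(i) Every $y\in D_j$ belongs to $D_j'$ with probability exactly $1/k$.*

*(ii) The means $\bar v_j'$ of $v_{j,y}$ over $D_j'$ satisfy*

$$
\sum_{j\in J}E\langle F_j,\bar v_j'\rangle\ge(g_k-o(1))\sqrt{\frac{\beta(1-\beta)|J|^3}{S}}-O(n\sqrt\omega).
$$

*For fixed $k$ and $\delta$, the error terms are uniform in $J$, the candidate sets, and $\beta$.*

Proof: Assume $J$ is nonempty. Define the operators $\Sigma_i=\frac1K\sum_{y\in D_i}v_{i,y}\otimes v_{i,y}$ and $\Sigma=\sum_{i\in J}\Sigma_i$. Eq. (6) gives $\|\Sigma_i\|\le\eta$, and Lemma E.1 gives $\|\Sigma\|\le\Lambda$. The covariance of $F_j$ is $Q_j=\sum_{i\ne j}(\beta\Sigma_i-\beta^2\bar v_i\otimes\bar v_i)$. Since $\bar v_i\otimes\bar v_i\preceq\Sigma_i$,

$$
\beta(1-\beta)\Sigma-\eta\,\mathrm{Id}\preceq Q_j\preceq\Sigma .
$$

*Scores.* Fix $j$ and abbreviate $v_{j,y}$ as $v_y$. With independent standard Gaussians $Z_y$, define

$$
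\sigma_y^2=\langle v_y,Q_jv_y\rangle+\omega,\qquad\xi_y=\frac{\langle F_j,v_y\rangle+\sqrt\omega\,Z_y}{\sigma_y}.
$$

Each score $\xi_y$ has mean zero and variance one. Since $\|v_y\|^2\le2$ and $2\eta\le\omega$,

$$
\max\{\omega,\ \beta(1-\beta)\langle v_y,\Sigma v_y\rangle\}\le\sigma_y^2\le2\Lambda+1.\tag{7}
$$

*Groups.* For a uniform pair of distinct $y,y'\in D_j$,

$$
E\langle v_y,Q_jv_{y'}\rangle^2\le\frac K{K-1}\,\eta\,\max_y\|Q_jv_y\|^2\le4\eta\Lambda^2 .
$$

Partition $D_j$ into groups of size $k$. Call a group *good* if $|\langle v_y,Q_jv_{y'}\rangle|\le\eta^{1/4}$ for all its distinct members, and *bad* otherwise. In a random partition, the expected fraction of bad groups is at most $4k^2\Lambda^2\sqrt\eta$, which is negligible. Fix a partition that achieves this bound. It does not depend on the outcome of $F_j$.

*Gaussian limit.* In a good group, two scores have covariance at most $\eta^{1/4}/\omega=o(1)$ in absolute value. Moreover,

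$$
\sum_{i\ne j}E\langle\zeta_i-\beta\bar v_i,v_y\rangle^4\le16\sum_{i\ne j}\Big(\max_{y'\in C_i}\langle v_{i,y'},v_y\rangle^2\Big)\langle v_y,\Sigma_iv_y\rangle\le64\Lambda\eta=o(\sigma_y^4).
$$

By Lyapunov's central limit theorem and the Cramér–Wold device, the scores of a good group converge in law to $k$ independent standard Gaussians. This holds along every sequence of good groups, so the following estimates are uniform.

Let $Y^*$ be the member with the highest score. The scores have variance one and are therefore uniformly integrable. Hence each member $y$ satisfies

$$
\Pr[Y^*=y]=\frac1k+o(1),\qquad E[\xi_y\mathbf 1\{Y^*=y\}]=\frac{g_k}k+o(1).
$$

*Survivors.* By a maximal coupling, we can use $Y^*$ and independent randomness to produce an exactly uniform member $Y$ with $\Pr[Y\ne Y^*]=o(1)$. By Cauchy–Schwarz, $E[\xi_y\mathbf 1\{Y=y\}]=g_k/k+o(1)$ as well. Since $EZ_Y\le g_k$,

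$$
E\langle F_j,v_Y\rangle\ge(g_k-o(1))\,\frac1k\sum_{y\text{ in the group}}\sigma_y-g_k\sqrt\omega .
$$

In a bad group, choose $Y$ uniformly and independently of $F_j$, so that this expectation is zero. Let $D_j'$ consist of the chosen member of every group. Property (i) holds.

By Eq. (7), the bad groups make a negligible contribution to $\frac1K\sum_y\sigma_y$, and a negligible quantity is $O(\sqrt\omega)$. Averaging over the groups and using Eq. (7) again,

$$
E\langle F_j,\bar v_j'\rangle\ge(g_k-o(1))\frac{\sqrt{\beta(1-\beta)}}K\sum_{y\in D_j}\langle v_y,\Sigma v_y\rangle^{1/2}-O(\sqrt\omega).\tag{8}
$$

*Dimension.* Every candidate vector $v$ lies in the range of $\Sigma$. Thus $\|v\|^4\le\langle v,\Sigma v\rangle\langle v,\Sigma^+v\rangle$, where $\Sigma^+$ is the pseudoinverse. Over all $j\in J$ and $y\in D_j$, the average of $\langle v,\Sigma^+v\rangle$ is

$$
\frac{\mathrm{tr}(\Sigma^+\Sigma)}{|J|}\le\frac S{|J|}.
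$$

By Eq. (5) and the convexity of $z\mapsto z^{-1/2}$, the average of $\langle v,\Sigma v\rangle^{1/2}$ is at least $(1-m\mu)\sqrt{|J|/S}$. Summing Eq. (8) over $j$ proves (ii). ∎

### E.3. Adding Up the Rounds

Initially, all clients of $I'$ are active, each with $k^{\lfloor\log_k(d/2)\rfloor}$ candidates from $C_i$. We run $L$ rounds, indexed in decreasing order by $a=L,L-1,\dots,1$. Round $a$ uses

$$
\beta_a=1-(1-1/a)^{1/3}\ge\frac1{3a}.
$$

A client that commits keeps its value and becomes inactive. Every other active client replaces $D_j$ by $D_j'$. At the start of every round, the size of the candidate sets is a power of $k$ and is at least $d^\delta/2$, so Lemma E.2 applies. Since $\beta_1=1$, the process ends with a random selection on $I'$.

Given the history before any round, the final value of an active client is uniform on its current candidates. This follows by backward induction. If client $j$ commits, its value is uniform. Its decision to commit is independent of $D_j'$, because $F_j$ omits client $j$. If it does not commit, property (i) and the induction hypothesis therefore give each candidate probability $\frac1k\cdot\frac kK$.

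Let $\Phi_a$ be the part of $\Phi$ coming from ordered pairs whose earlier commitment occurs in round $a$. Condition on the history before this round, and write $\beta=\beta_a$. By Eq. (6),

$$
P:=\sum_{i,j\in J,\ i\ne j}\langle\bar v_i,\bar v_j\rangle=\Big\|\sum_{i\in J}\bar v_i\Big\|^2-\sum_{i\in J}\|\bar v_i\|^2\ge-n\eta .
$$

Pairs that both commit in this round contribute $\beta^2P$ in expectation. If $j$ does not commit, its final collision vector has conditional mean $\bar v_j'$ at the end of the round. Also, $E\bar v_j'=\bar v_j$ by (i). Therefore

$$
\begin{aligned}
E[\Phi_a\mid\text{history}]&=\beta^2P+2(1-\beta)\sum_{j\in J}E\Big\langle F_j+\beta\sum_{i\ne j}\bar v_i,\ \bar v_j'\Big\rangle\\
&=(2\beta-\beta^2)P+2(1-\beta)\sum_{j\in J}E\langle F_j,\bar v_j'\rangle .
\end{aligned}
$$

A client is active in round $a$ with probability $(a/L)^{1/3}$. Jensen's inequality gives $E|J|^{3/2}\ge|I'|^{3/2}\sqrt{a/L}$. Furthermore,

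$$
(1-\beta_a)^{3/2}\beta_a^{1/2}\ge\sqrt{\frac{1-1/a}{3a}} .
$$

Both $n\eta$ and $n\sqrt\omega$ are $o\big(\sqrt{n^3/(LS)}\big)$. Lemma E.2 thus gives, uniformly in $a$,

$$
E\Phi_a\ge\Big(2g_k\sqrt{\frac{1-1/a}{3}}-o(1)\Big)\sqrt{\frac{n^3}{LS}} .
$$

Summing over the $L$ rounds,

$$
\frac{E\Phi}n\ge\Big(\frac{2g_k}{\sqrt3}-o(1)\Big)\sqrt{\frac{nL}S}=(1-o(1))\,\frac{g_k}{\sqrt{2\ln k}}\sqrt{\frac{8(1-\delta)\kappa}3}.
$$

Some selection achieves at least this expectation. The bound holds for every fixed $k$ and $\delta$, and $g_k/\sqrt{2\ln k}\to1$ as $k\to\infty$. Letting $k\to\infty$ and $\delta\to0$ completes the proof of Theorem 3.3. ∎

## Appendix F. Proof of Theorem 4.1

We use Alon's theorem [12] in the following form. There is an absolute $c_0>0$ such that a real $D\times D$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\mu$, where $D^{-1/2}\le\mu\le1/5$, has rank at least $c_0\ln D/(\mu^2\ln(1/\mu))$.

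Set

$$
D=\lceil d/2\rceil,\quad r=\max\Big\{1,\frac M{\ln d}\Big\},\quad t=\min\Big\{S,\Big\lfloor\frac{r\ln d}M\Big\rfloor\Big\},\quad\mu^2=\frac{c_1}{r\ln(2+r)} .
$$

For $c_1<1$ we have $\ln(1/\mu)\le(1+\ln(1/c_1))\ln(2+r)$. So, for a small absolute $c_1$ and large $d$, Alon's theorem applies and its bound exceeds $r\ln d\ge tM$.

Let $T$ contain the $t$ most likely seeds, so that $\Pr[s\in T]\ge t/S$. Let $W_{i,s}(z\mid y)$ be the probability that client $i$ replies $z$ on value $y$ and seed $s$. Let $U_i\subseteq\mathbb R^d$ be the span of the functions $W_{i,s}(z\mid\cdot)$ with $s\in T$ and $z\in[M]$. It contains the constants and has dimension at most $tM$.

Call $x$ *isolated* for client $i$ if $U_i$ meets the box

$$
\{g\in\mathbb R^d:\ g(x)=1,\ |g(y)|\le\mu\text{ for }y\ne x\}.
$$

By Alon's theorem, each client has fewer than $D$ isolated values. Hence some $x$ is not isolated for at least half of the clients.

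For each such client, strictly separate $U_i$ from the box. This gives a vector $\alpha_i\perp U_i$ with

$$
\alpha_i(x)>\mu\sum_{y\ne x}|\alpha_i(y)| .
$$

The entries of $\alpha_i$ sum to zero. We can therefore scale it so that its positive and negative parts $\alpha_i^+$ and $\alpha_i^-$ are probability distributions. Then $\alpha_i^+(x)\ge\mu$ and $\alpha_i^-(x)=0$.

Consider two random datasets. In the first, these clients draw their values independently from $\alpha_i^+$. In the second, they draw from $\alpha_i^-$. The other clients hold the same fixed values in both. The expectations of $f(x)$ differ by at least $\mu/2$, while the replies have the same joint law under every seed in $T$.

Thus one of the two datasets satisfies $|E[\hat f(x)-f(x)\mid s\in T]|\ge\mu/4$. Some realization of it has MSE at least $t\mu^2/(16S)$. Substituting $t$ and $\mu$ proves the theorem. ∎
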